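\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.54cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\Dirac}{\delta_{\{0\}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Minimax estimation of a multivariate Lévy density\\ in the presence of lower-dimensional jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We estimate the Lévy density of a discretely observed $d$-dimensional Lévy process uniformly on a window away from the origin. Outside the window, the jumps may concentrate on sets of dimension $\kappa\in\{0,\dots,d\}$, as they do for independent blocks of components. We show that this changes the minimax rate, and we determine the rate up to constants for every $\kappa$, every bounded sampling step $\delta$, and for both polynomial and exponential decay of the characteristic function. For smoothness $s$, fixed $\delta$ and polynomial decay of order $\alpha$, the exponent is $s/(2s+2\delta\alpha+2d-\kappa)$. The upper bounds extend the main theorem of Steffen (2023) to much larger classes and improve two of its rates by a power of the sample size. A data-driven bandwidth attains the optimal rate for all $\kappa\ge1$.
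\end{abstract}

\noindent\textbf{Keywords:} Lévy processes, spectral methods, minimax rates, singular Lévy measures, adaptation

\noindent\textbf{MSC 2020:} 62G07, 62C20, 62M15, 60G51

\section{Introduction}

The components of a multivariate Lévy process can jump together, in groups or alone. Common jumps are usually described by a Lévy density, while the jumps of a group put mass on a subspace. We ask how well the density can be recovered on a window $U\subseteq\R^d$ from $n$ increments with time step $\delta$, and whether the jumps outside $U$ matter. For a continuous record up to time $T=n\delta$ they do not, because the jumps with size in $U$ form a Poisson process which is independent of the rest. For discrete observations we show that they do matter, and we determine by how much.

At low frequency, where $\delta$ is fixed, the standard tool is the spectral method of Belomestny \& Reiß (2006). The theory is well developed for $d=1$. Neumann \& Reiß (2009) link the optimal rates to the decay of the characteristic function, Nickl \& Reiß (2012) prove a Donsker theorem, and Trabs (2015) bounds the uniform error. Adaptive estimators and lower bounds are given by Kappus (2014, 2015). Coca (2018) treats compound Poisson processes across sampling regimes.

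At high frequency, where $\delta\to0$, we refer to Figueroa-López (2011), Kato \& Kurisu (2020) and Duval \& Mariucci (2021), again for $d=1$. In several dimensions, Ueltzhöfer \& Klüppelberg (2011) study the $L^2$-risk of projection estimators at high frequency, and Gugushvili et al.\ (2015) obtain posterior contraction rates for compound Poisson processes.

The closest work, and our starting point, is Theorem 1 of Steffen (2023). It bounds the uniform error of a spectral estimator for a multivariate Lévy density which is $s$-Hölder near $U$. If the characteristic function decays at most like $|u|^{-\alpha}$ and $|x|\nu(x)$ is bounded on $\R^d$, the rate is $(\log T/T)^{s/(2s+2\delta\alpha+d)}$. Under exponential decay, the rate is logarithmic at low frequency and $T^{-s/(2s+2d)}$ at sufficiently high frequency. More than four moments are required, and no lower bound is proved. For $d\ge2$, boundedness of $|x|\nu(x)$ forces finite activity. It also excludes jumps on subspaces.

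We replace this boundedness by a scale of conditions indexed by a dimension $\kappa$. The strongest one, $\kappa=d$, already admits variance gamma and stable processes in every dimension. The weakest one, $\kappa=0$, is no restriction at all. For each $\kappa$ we prove upper and lower bounds which agree up to constants, including the logarithmic factors. The mechanism behind them is simple. Two jumps from outside $U$ fall into the same sampling interval with probability of order $\delta^2$, and their sum may lie near a $\kappa$-dimensional subset of $U$. An increment then hits a ball of radius $h$ in $U$ with probability of order $\delta h^d+\delta^2h^\kappa$. The second term can dominate and hide the local shape of the density. The main work is to show that, although deconvolution is not a local operation, nothing worse can happen.

Section \ref{sec:results} contains the estimator, the results and the main tools. All proofs are given in Section \ref{sec:proofs}.

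\section{Estimation method and main results}\label{sec:results}

Let $(L_t)_{t\ge0}$ be an $\R^d$-valued Lévy process with triplet $(\Sigma,\gamma,\nu)$. Its characteristic function is $\varphi_t=e^{t\psi}$, where
\[
\psi(u)=i\langle\gamma,u\rangle-\tfrac12\langle u,\Sigma u\rangle+\int\big(e^{i\langle u,y\rangle}-1-i\langle u,y\rangle1_{\{|y|\le1\}}\big)\,\nu(dy).
\]
We observe $Y_k=L_{k\delta}-L_{(k-1)\delta}$ for $k=1,\dots,n$. All limits refer to $T=n\delta\to\infty$ along an arbitrary sequence $\delta=\delta_n\in(0,R]$. We write $\F f(u)=\int e^{i\langle u,x\rangle}f(x)\,dx$, $\|f\|_U=\sup_U|f|$ and $I_h=\{|u|\le1/h\}$. For a kernel $J$, we set $J_h=h^{-d}J(\cdot/h)$. The total variation of a measure $\mu$ is $\|\mu\|$, and $\Dirac$ is the unit mass at the origin.

Fix a kernel $K$ such that $\F K$ is real, even, smooth, supported in the unit ball and equal to one near $0$. With $\widehat\varphi(u)=n^{-1}\sum_ke^{i\langle u,Y_k\rangle}$, the spectral estimator of Steffen (2023) is
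\begin{equation}\label{eq:est}
\widehat\nu_h(x)=-|x|^{-2}\F^{-1}\Big[\F K_h\,\frac{\widehat\varphi\,\Delta\widehat\varphi-\sum_j(\partial_j\widehat\varphi)^2}{\delta\,\widehat\varphi^{\,2}}\,1_{\{|\widehat\varphi|\ge T^{-1/2}\}}\Big](x),\qquad x\ne0.
\end{equation}
The fraction is the Laplacian of $\delta^{-1}\log\widehat\varphi$.

\subsection{Convergence rates}

Let $s,m,\zeta>0$, $R>1$ and $\kappa\in\{0,\dots,d\}$. Let $U\ne\emptyset$ be open and at distance at least $2\zeta$ from the origin, and let $U_\zeta$ be its open $\zeta$-neighborhood. With $k$ the largest integer strictly below $s$, the norm $\|\cdot\|_{C^s}$ is the sum of the uniform norms of all derivatives up to order $k$ and the $(s-k)$-Hölder seminorm of those of order $k$. Put $N=2d+2$. The class $\mathcal C_\kappa$ consists of all triplets such that
\begin{itemize}
\item[(A1)] $\tr\Sigma+\int_{|y|\le1}|y|^2\,\nu(dy)+\int_{|y|>1}|y|^m\,\nu(dy)\le R$;
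\item[(A2)] on $U_\zeta$, the measure $\nu$ has a density, also called $\nu$, with $\|\nu\|_{C^s(U_\zeta)}\le R$;
\item[(A3)] $\int_{B(x,t)}(|y|\wedge1)^N\,\nu(dy)\le Rt^\kappa$ for all $x\in\R^d$ and $0<t\le1$.
\end{itemize}
Outside $U_\zeta$, no density is required. The weight in (A3) damps the pole of $\nu$ at the origin. The classes decrease in $\kappa$, and for $\kappa=0$ condition (A3) follows from (A1). The mildly and the severely ill-posed classes are
\begin{align*}
\mathcal M_\kappa(\alpha)&=\{(\Sigma,\gamma,\nu)\in\mathcal C_\kappa:\ |\varphi_1(u)|\ge R^{-1}(1+|u|)^{-\alpha}\text{ for all }u\},&&\alpha\ge0,\\
\mathcal S_\kappa(\alpha,r)&=\{(\Sigma,\gamma,\nu)\in\mathcal C_\kappa:\ |\varphi_1(u)|\ge R^{-1}\exp(-r|u|^\alpha)\text{ for all }u\},&&0<\alpha\le2,\ r>0.
\end{align*}
We refer to them as cases (M) and (S). For suitable constants, Brownian motion in $\R^d$ subordinated by a standard gamma process belongs to $\mathcal M_d(2)$. The isotropic $\alpha$-stable process belongs to $\mathcal S_d(\alpha,r)$ if $m<\alpha$.

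To describe the rates, set
\[
\ell_\alpha=\log T\quad\text{if }\kappa\ge1,\qquad\qquad\ell_\alpha=\frac{\log(e+\delta\alpha\log T)}{\sqrt{1+\delta\alpha\log T}}\quad\text{if }\kappa=0,
\]
and
\begin{gather}
h_M(\alpha)=\Big(\frac{\log T}T\Big)^{1/(2s+2\delta\alpha+d)}\vee\Big(\frac{\ell_\alpha}n\Big)^{1/(2s+2\delta\alpha+2d-\kappa)},\label{eq:hM}\\
h_0=h_M(0),\qquad h_S=h_0\vee\Big(\frac\delta{\log(e+\delta h_0^{-\alpha})}\Big)^{1/\alpha}.\notag
\end{gather}

\begin{thm}\label{thm:upper}
The following bounds hold, whether or not $U$ is bounded.
\begin{itemize}
\item[(M)] For $h=h_M(\alpha)$, we have $\|\widehat\nu_h-\nu\|_U=\OP(h_M(\alpha)^s)$ uniformly over $\mathcal M_\kappa(\alpha)$.
\item[(S)] For $h=(1\vee 8r\alpha/s)^{1/\alpha}h_S$, we have $\|\widehat\nu_h-\nu\|_U=\OP(h_S^s)$ uniformly over $\mathcal S_\kappa(\alpha,r)$.
\end{itemize}
\end{thm}

No estimator converges faster.

\begin{thm}\label{thm:lower}
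Let $U$ be bounded, and let $(\mathcal P,h_*)$ be $(\mathcal M_\kappa(\alpha),h_M(\alpha))$ or $(\mathcal S_\kappa(\alpha,r),h_S)$. There is $c>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\widetilde\nu}\ \sup_{(\Sigma,\gamma,\nu)\in\mathcal P}\PP\big(\|\widetilde\nu-\nu\|_U\ge ch_*^s\big)\ge\tfrac14,
\]
where the infimum runs over all estimators based on $Y_1,\dots,Y_n$. This remains true if $\nu$ is required to have a density on all of $\R^d$.
\end{thm}

Consider first a fixed $\delta$. For $\alpha>0$, the minimax rate in case (M) is
\[
\Big(\frac{\log n}n\Big)^{s/(2s+2\delta\alpha+2d-\kappa)}\quad\text{if }\kappa\ge1,\qquad\qquad\Big(\frac{\log\log n}{n\sqrt{\log n}}\Big)^{s/(2s+2\delta\alpha+2d)}\quad\text{if }\kappa=0.
\]
Thus the rate of Steffen (2023) extends to infinite activity in every dimension and is optimal for $\kappa=d$. It cannot be attained for any $\kappa<d$. The unusual logarithms for $\kappa=0$ arise because polynomial decay at frequency $1/h$ forces the increments to spread over at least of order $\sqrt{\log n}$ cells of width $h$. This dilutes the probability of each cell, and the maximum over these cells costs a factor $\log\log n$. In case (S), the rate is $(\log n)^{-s/\alpha}$ for every $\kappa$.

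Now let $\delta=n^{-\varepsilon}$ with $0<\varepsilon<1$. Up to logarithms, the rate in case (S) is $n^{-s\beta}$ with
\begin{equation}\label{eq:phases}
\beta=\min\Big\{\frac{1-\varepsilon}{2s+d},\ \frac1{2s+2d-\kappa},\ \frac\varepsilon\alpha\Big\}.
\end{equation}
In case (M), the last entry is absent. The first entry corresponds to a continuous record, and the last one to the blur caused by small jumps and the Gaussian part. The middle entry comes from pairs of jumps. It is strictly the smallest if and only if
\[
\frac\alpha{2s+2d-\kappa}<\varepsilon<\frac{d-\kappa}{2s+2d-\kappa}.
\]
This phase exists precisely when the codimension $d-\kappa$ exceeds $\alpha$. For $\alpha=2$, the case which allows a Gaussian part, it requires $d\ge3$.

We next compare the bounds on the classes of Steffen (2023). Both of these classes require a Lévy density on $\R^d$ and bound $\tr\Sigma$, $\int|x|^m\nu(dx)$ and $\||x|^2\nu\|_{C^s(U_\zeta)}$ by $R$, where $m>4$ and $s>1$. The class $\mathcal D^s$ adds $\Sigma=0$, $\||x|\nu\|_\infty\le R$ and the polynomial lower bound on $|\varphi_1|$. The class $\mathcal E^s$ adds the exponential lower bound and $|x|^{3-\eta}\nu(x)\le R$ for $|x|\le1$, where $\eta>0$. The bounds on $|\varphi_1|$ are stated there with the maximum norm of $u$.

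\begin{cor}\label{cor:compare}
After a change of $R,r,\zeta$, we have $\mathcal D^s\subseteq\mathcal M_d(\alpha)$ and $\mathcal E^s\subseteq\mathcal S_0(\alpha\wedge2,r)$. Moreover:
\begin{itemize}
\item[(i)] For $d\ge2$, the rate $(\log T/T)^{s/(2s+d)}$ is attained on $\mathcal D^s$ for every $\delta\le R$ and every $\alpha$. It is minimax on $\mathcal D^s$ if $U$ is bounded.
\item[(ii)] The rate $h_S^s$ with $\kappa=0$ and exponent $\alpha\wedge2$ is attained on $\mathcal E^s$. It is minimax on $\mathcal E^s$ if $U$ is bounded, $\alpha=2$ and $\eta\le3$. For $\delta=n^{-\varepsilon}$ with $\alpha/(2s+2d+\alpha)<\varepsilon<1$, it is smaller than $T^{-s/(2s+2d)}$ by a power of $n$.
\end{itemize}
\end{cor}

The range in (ii) contains the whole high-frequency range of Steffen (2023, Theorem 1(S)).

\subsection{A data-driven bandwidth}

The bandwidths above depend on $s$, $\kappa$ and the decay of $\varphi_1$. We remove this dependence with a rule in the style of Goldenshluger \& Lepski (2011). For a continuous function $a$ on $I_h$, define
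\begin{equation}\label{eq:A}
\A_ha(x)=\sum_Jc_J(x)\,\F^{-1}[\F J_h\,a](x).
\end{equation}
Here $J(z)$ runs through $K(z)$, $z_jK(z)$ for $j=1,\dots,d$, and $|z|^2K(z)$. The corresponding coefficients $c_J(x)$ are $1$, $-2hx_j/|x|^2$ and $h^2/|x|^2$. They are bounded on $U$ for $h\le1$.

Let $U$ be bounded, and let $\mathcal X$ be a maximal $T^{-1}$-separated subset of $U$. Put
\[
\widehat\Theta_h=\sup_{I_h}|\widehat\varphi|^{-1},\qquad\mathcal H=\{h=2^{-j}:\ j\ge1,\ \widehat\Theta_h^2(\log T)^5\le Th^d\}.
\]
For $h\in\mathcal H$, let $\widehat v_h(x)$ be $(T\delta)^{-1}$ times the unbiased sample variance of the real numbers $\widehat X_k=\A_h[e^{i\langle\cdot,Y_k\rangle}/\widehat\varphi](x)$, $k=1,\dots,n$. Set
\begin{gather*}
\widehat t_h=\Big(2(d+1)\log T\,\max_{x\in\mathcal X}\widehat v_h(x)\Big)^{1/2}+\widehat\Theta_h(Th^d)^{-1/2},\\
\widehat B(h)=\max_{h'\in\mathcal H,\,h'\le h}\big(\|\widehat\nu_h-\widehat\nu_{h'}\|_{\mathcal X}-\widehat t_h-\widehat t_{h'}\big)_+.
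\end{gather*}
Let $\widehat h$ minimize $\widehat B(h)+\widehat t_h$ over $\mathcal H$. Define $\nu^*(x)$ as the value of $\widehat\nu_{\widehat h}$ at a point of $\mathcal X$ nearest to $x$, and put $\nu^*=0$ if $\mathcal H=\emptyset$. This estimator uses only the data, $\delta$, $K$ and $U$.

\begin{thm}\label{thm:adapt}
Let $U$ be bounded. On every class $\mathcal M_\kappa(\alpha)$ and $\mathcal S_\kappa(\alpha,r)$ with $\kappa\ge1$, the estimator $\nu^*$ attains the rate of Theorem \ref{thm:upper}. For $\kappa=0$, it attains this rate with $\ell_\alpha$ and $\ell_0$ replaced by $\log T$.
\end{thm}

We do not know whether the logarithmic loss for $\kappa=0$ can be avoided.

\subsection{Independent components}

Suppose that $L$ is the sum of a process in $\mathcal C_d$ and an independent process which consists of independent blocks of at least $\kappa$ components each. Assume that each block has a Lévy density on its own subspace which is bounded after multiplication by $(|y|\wedge1)^N$. Then (A3) holds for a suitable $R$. Under (A1) and one of the decay conditions, Theorems \ref{thm:upper} and \ref{thm:adapt} therefore give uniform bounds on windows that stay away from these subspaces. For independent blocks, Steffen (2023, Theorem 3) bounds the error integrated against test functions.

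The least favorable processes in Theorem \ref{thm:lower} change with $n$. The next result shows that a polynomial loss occurs even if the singular part is fixed and known.

Let $d\ge3$, fix $\delta$ and $0<\tau<1/\delta$, and put $\alpha=d\tau$. Let $L'$ have independent symmetric variance gamma components, with $\E e^{i\langle u,L'_1\rangle}=\prod_j(1+u_j^2)^{-\tau/2}$. Let $\mathcal G$ be the class of processes $L'+L''$, where $L''$ is an independent compound Poisson process whose Lévy density $f$ satisfies $\|f\|_{C^s(\R^d)}+\int(1+|x|^m)f(x)\,dx\le R$. Take $U=B(x_0,1/4)$ with $x_0=(1,1,0,\dots,0)$. The jumps of $L'$ lie on the axes, so $\nu=f$ near $U$.

\begin{thm}\label{thm:indep}
In the sense of Theorems \ref{thm:upper} and \ref{thm:lower}, the minimax rate on $\mathcal G$ is
\[
\Big(\frac{\log n}n\Big)^{s/(2s+2\delta\alpha+2d-\kappa^*)},\qquad\text{where }\kappa^*=2+(d-2)\delta\tau<d.
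\]
It is attained by $\nu^*$.
\end{thm}

\subsection{A local variance bound and linearization}

Set $\xi=\widehat\varphi/\varphi_\delta-1$ and $\Lambda=\Lambda_h=\sup_{I_h}\log(1/|\varphi_\delta|)$. Moving the Laplacian in \eqref{eq:est} onto the kernel avoids derivatives of $\varphi_\delta$. This is why any moment order $m>0$ suffices.

\begin{lem}\label{lem:lin}
Uniformly over $\mathcal C_0$, with probability tending to one,
\begin{equation}\label{eq:ecf}
\sup_{|u|\le T}|\widehat\varphi(u)-\varphi_\delta(u)|\le T^{-1/2}\log T.
\end{equation}
If $h\le1$, and if $|\xi|\le1/2$ and $|\widehat\varphi|\ge T^{-1/2}$ on $I_h$, then
\begin{equation}\label{eq:dec}
\widehat\nu_h-\nu=(\A_h\psi-\nu)+\delta^{-1}\A_h\xi+R_h\quad\text{on }U,\qquad\|R_h\|_U\lesssim\delta^{-1}\int_{I_h}|\xi|^2.
\end{equation}
Moreover, $\E\,\delta^{-1}\int_{I_h}|\xi|^2\lesssim e^{2\Lambda}/(Th^d)$.
\end{lem}

The three terms in \eqref{eq:dec} are the bias, the linearized stochastic error and a remainder. By \eqref{eq:A}, the second one is a combination of processes
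\[
Z_J(x)=\delta^{-1}\F^{-1}[\F J_h\,\xi](x)=\frac1T\sum_{k=1}^n\big(g(x-Y_k)-\E g(x-Y_k)\big),\qquad g=\F^{-1}[\F J_h/\varphi_\delta].
\]
The central estimate concerns their variance. Define
\[
(\Theta,q)=\big(e^\Lambda,(1+\Lambda)^{-1/2}\big)\ \text{ in case (M)},\qquad(\Theta,q)=\big(\exp(2r\delta h^{-\alpha}),1\big)\ \text{ in case (S)},
\]
and $a_h=\Theta^2/(Th^d)$. In both cases, $e^\Lambda\lesssim\Theta$.

\begin{prop}\label{prop:var}
Let $J$ be a real Schwartz function with $\supp\F J\subseteq I_1$, and let $v(x)=\E Z_J(x)^2$. For all sufficiently small $h$, we have $\|v\|_{L^1}\lesssim h^{-2}a_h$. Further, there is a function $W\ge0$ such that
\[
v\le Ca_h+W\ \text{ on }U_{\zeta/2},\qquad\|W\|_\infty\lesssim\frac{\Theta^2}{nh^{2d}}\,(h^\kappa\wedge q),\qquad\|W\|_{L^1}\lesssim\frac{\Theta^2}{nh^d}.
\]
\end{prop}

Nickl \& Reiß (2012), Trabs (2015) and Steffen (2023) bound such variances through the identity $y_jP=\delta(y_j\nu)*P$ for the law $P$ of a driftless increment. Our proof builds on this idea. It uses analogues of arbitrarily high order, both for $P$ and for its convolution inverse.

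\section{Proofs}\label{sec:proofs}

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the parameters of the class and on fixed kernels. They do not depend on $n$, $\delta$, $h$ or the triplet. Throughout, $T$ is sufficiently large.

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection{Properties of the bandwidths}

Put $(\bar\Theta,\ell)=(h^{-\delta\alpha},\ell_\alpha)$ in case (M) and $(\bar\Theta,\ell)=(\Theta,\ell_0)$ in case (S), so that $\Theta\lesssim\bar\Theta$. We claim that
\begin{equation}\label{eq:band}
h\to0,\qquad a_h\lesssim T^{-c},\qquad\bar\Theta^2\Big(\frac{\log T}{Th^d}+\frac\ell{nh^{2d-\kappa}}\Big)\lesssim h^{2s}.
\end{equation}
Since $n\ge T/R$, we have $\log(1/h_M(\alpha))\asymp\log T$. In case (M), the claim is then immediate from \eqref{eq:hM}.

In case (S), we have $h_S\to0$ because $h_0\to0$ and $t\mapsto t/\log(e+th_0^{-\alpha})$ is increasing. Let $A=\delta h_0^{-\alpha}$. Then
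\[
(h_S/h_0)^\alpha=1\vee\frac A{\log(e+A)}\gtrsim(e+A)^{1/2},\qquad\text{hence}\qquad\Theta\le(e+A)^{s/(4\alpha)}\lesssim(h_S/h_0)^{s/2}.
\]
As $h\ge h_0$, the bracket in \eqref{eq:band} is at most $2h_0^{2s}$. Its product with $\Theta^2$ is therefore $\lesssim h_S^sh_0^s$, which proves the claim. In particular, $h\ge T^{-1/d}$ and $e^{2\Lambda}\lesssim T^{1-c}$.

\subsubsection{Controlling the linearized stochastic error}\label{sec:stoch}

Apply the inequality $\sup_I|f|\le h^{-1}\int_I|f|+\int_I|f'|$, valid for intervals $I$ of length $h$, in each coordinate. Since $h^{|\beta|}\partial^\beta Z_J=Z_{\partial^\beta J}$, we get
\[
|Z_J(x)|\le\sum_{\beta\in\{0,1\}^d}h^{-d}\int_{x+[0,h]^d}|Z_{\partial^\beta J}|.
\]
For $x\in U$, the cube lies in $U_{\zeta/2}$. Let $Z$ be one of the processes on the right, and let $v$ be its variance function. For measurable $E\subseteq U_{\zeta/2}$ and $p\ge2$, Hölder's inequality bounds the contribution of $E$ to the average over any such cube by
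\[
S_p(E)=\Big(h^{-d}\int_E|Z|^p\Big)^{1/p}.
\]

For independent centered variables $X_k$ and $p\ge2$, Pinelis (1994, Theorem 4.1) gives
\[
\E\Big|\sum X_k\Big|^p\le C^p\Big(\big(p\sum\E X_k^2\big)^{p/2}+p^p\sum\E|X_k|^p\Big)
\]
with an absolute constant $C$. The summands of $Z$ are bounded by $2\|g\|_\infty/T\lesssim a_h$. Suppose that $v\le\bar v$ on $E$. Then, on $E$,
\[
\E|Z|^p\le C^p\big((pv)^{p/2}+p^pa_h^{p-2}v\big)\le C^p(1+p)\,\frac v{\bar v}\,\big(\sqrt{p\bar v}+pa_h\big)^p.
\]
Consequently,
\begin{equation}\label{eq:sup}
\E S_p(E)\lesssim\Big(\frac1{h^d\bar v}\int_Ev\Big)^{1/p}\big(\sqrt{p\bar v}+pa_h\big).
\end{equation}
If $\bar v\gtrsim a_h$ and $p=\log T$, the first factor is bounded, by Proposition \ref{prop:var} and $h^{-d-2}\le T^3$. Whenever $p\lesssim\log T$, we have $pa_h=o(\sqrt{a_h})$.

For $\kappa\ge1$, take $E=U_{\zeta/2}$, $p=\log T$ and $\bar v\asymp a_h+\Theta^2/(nh^{2d-\kappa})$. By \eqref{eq:band}, the right side of \eqref{eq:sup} is $\lesssim h^s$.

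For $\kappa=0$, split $U_{\zeta/2}$ into $E_1=\{v\le2Ca_h\}$, with $C$ from Proposition \ref{prop:var}, and the remaining set $E_2$. On $E_1$, the choice $p=\log T$ gives the bound $\sqrt{a_h\log T}\lesssim h^s$. On $E_2$ we have $v\le2W$, so we may take $\bar v\asymp\Theta^2q/(nh^{2d})$. Then $(h^d\bar v)^{-1}\int_{E_2}v\lesssim1/q$. With $p=2\log(e/q)\lesssim\log T$, we obtain
\[
\E S_p(E_2)\lesssim\Big(\frac{\Theta^2q\log(e/q)}{nh^{2d}}\Big)^{1/2}+\sqrt{a_h}.
\]
We have $\Theta^2q\log(e/q)\lesssim\bar\Theta^2\ell$. In case (S) this is clear. In case (M), the left side is an increasing function of $\Lambda$, while $\Lambda\le\delta\alpha\log(1/h)+C$ and $\log(1/h)\asymp\log T$.

In all cases, therefore, $\E\|\delta^{-1}\A_h\xi\|_U\lesssim h^s$.

\subsubsection{Controlling the bias}

By \eqref{eq:A}, we have $\A_h[e^{i\langle\cdot,y\rangle}](x)=|x|^{-2}|y|^2K_h(x-y)$. As a function of $y$, this vanishes at $0$ together with its gradient. The Lévy--Khintchine formula and Fubini's theorem give
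\[
\A_h\psi(x)=|x|^{-2}\tr(\Sigma)K_h(x)+\int|x|^{-2}|y|^2K_h(x-y)\,\nu(dy).
\]
Let $x\in U$. Since $K$ is a Schwartz function, the first term is $O(h^s)$. For $|x-y|\ge\zeta$, the integrand is bounded by
\[
C(|y|^2\wedge1)(1+|x-y|^2)|K_h(x-y)|\lesssim h^s(|y|^2\wedge1).
\]
On $B(x,\zeta)$, the function $y\mapsto|x|^{-2}|y|^2\nu(y)$ differs from its Taylor polynomial at $x$ by $O(|x-y|^s)$, and this polynomial has bounded coefficients. All moments of $K$ of positive order vanish. Hence the polynomial integrates to $\nu(x)$ against $K_h(x-\cdot)$ over $\R^d$, and the part of this integral outside $B(x,\zeta)$ is $O(h^s)$. Thus
\begin{equation}\label{eq:bias}
\|\A_h\psi-\nu\|_U\lesssim h^s\qquad\text{for all }h\le1.
\end{equation}

\subsubsection{Controlling the remainder term}

On the event \eqref{eq:ecf}, the bound $e^{2\Lambda}\lesssim T^{1-c}$ implies both conditions for \eqref{eq:dec}. By Lemma \ref{lem:lin}, $\|R_h\|_U=\OP(a_h)=\OP(h^{2s})$. This proves Theorem \ref{thm:upper}.\qed

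\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the following case of Tsybakov (2009, Theorem 2.5). Suppose that $k_*+1\ge3$ hypotheses have pairwise distance at least $2t$, and that their Kullback--Leibler divergences with respect to one of them are at most $(\log k_*)/16$. Then every estimator has error at least $t$ with probability at least $1/4$ under one of the hypotheses. The divergence of $n$ increments is at most $n$ times the $\chi^2$-divergence of one increment, which the next lemma bounds.

\begin{lem}\label{lem:chi}
Let $\Pi$ be a probability measure, $\nu_\circ$ a Lévy density with $\|\nu_\circ\|_{L^1}\le1$, and $b$ a function with $|b|\le\nu_\circ$ and $\int b=0$. Let $P^b$ be the compound Poisson law with Lévy density $\delta(\nu_\circ+b)$. If $D>0$ satisfies $D(x)\,dx\le\Pi*(\Dirac+\delta\nu_\circ+\delta^2\nu_\circ*\nu_\circ)$, then
\[
\chi^2(\Pi*P^b,\Pi*P^0)\lesssim\delta^2\int\frac{(\Pi*b)^2}D.
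\]
\end{lem}

\subsubsection{The hypotheses}

The hypotheses combine many small jumps, which produce the decay of $\varphi_1$, with two families of large jumps whose sums concentrate in $U$. As in lower bounds for deconvolution (Fan, 1991), the perturbations oscillate at high frequency.

Let $c_0>0$ be a sufficiently small constant. The parameters $h\to0$ and $\lambda\ge0$ will be chosen below, with $\lambda h^2\le c_0$. In this proof, $q=(1+\delta\lambda)^{-1/2}$. Note that $h/q\le(h^2+Rc_0)^{1/2}$ is small. Fix a ball $B(x_0,r_1)\subseteq U$ with $r_1\le1/4$.

\emph{Small jumps.} Let $X_1,\dots,X_d$ be independent, with a common even Schwartz density whose Fourier transform is nonnegative and supported in $[-1,1]$. Such a density is obtained by squaring and normalizing the inverse Fourier transform of an even nonnegative bump function. Let $F$ be the density of $h(X_1,qX_2,\dots,qX_d)$, and let $\Pi$ be the compound Poisson law with Lévy density $\delta\lambda F$. For a constant $C_1$,
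\begin{equation}\label{eq:cloud}
0\le1-\F F(u)\le1\wedge(C_1h|u|)^2,\qquad\F F(u)=0\ \text{ if }|u_1|\ge1/h.
\end{equation}

\emph{Large jumps.} Set $\varrho_j=1$ for $j\le\kappa$ and $\varrho_j=h$ for $j>\kappa$, except that $\varrho_1=h/q$ if $\kappa=0$. Then $\prod_j\varrho_j^{-1}=\theta h^{\kappa-d}$, where $\theta=1$ for $\kappa\ge1$ and $\theta=q$ for $\kappa=0$. Define
\begin{gather*}
\Gamma(x)=\prod_{j=1}^d\frac{1_{\{|x_j|\le2\}}}{\varrho_j(1+|x_j|/\varrho_j)^2},\qquad f_\circ(x)=c_0(1+|x|^2)^{-(d+m+1)/2},\\
\nu_\circ=f_\circ+c_0\Gamma(\cdot-z_0)+c_0\Gamma(\cdot-x_0+z_0).
\end{gather*}
Here $z_0$ is fixed and so large that both translates of $\Gamma$ vanish on $U_\zeta$ and on the unit ball.

\emph{Perturbations.} Choose $w$ with $w(0)=1$ such that $\F w$ is smooth, even, nonnegative and compactly supported in $\{\min_j|u_j|>2\}$. Then $\int w=0$. As $w$ is the characteristic function of a density, we also have $\sup_{|x|\ge1}w(x)<1$. For $0<\varepsilon\le c_0$, let
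\[
b_z=\varepsilon h^sw\big((\cdot-z)/h\big),\qquad z=x_0+khe_1,\quad k=1,\dots,k_*,
\]
where $k_*=\lfloor r_1/(2h)\rfloor$ for $\kappa\ge1$ and $k_*=\lceil1/q\rceil+1$ for $\kappa=0$. All these points lie in $B(x_0,r_1)$ and satisfy $|z-x_0|\lesssim\varrho_1$. For small $h$, we have $|b_z|\le f_\circ$.

The hypotheses are the compound Poisson processes with Lévy densities $\lambda F+\nu_\circ$ and $\lambda F+\nu_\circ+b_z$. Their pairwise distances in $\|\cdot\|_U$ are $\gtrsim\varepsilon h^s$.

They belong to $\mathcal C_\kappa$. Indeed, the first $\kappa$ factors of $\Gamma$ are bounded by one, and each factor has integral at most $2$. Hence $\nu_\circ$ and $\nu_\circ+b_z$ satisfy (A1)--(A3) with constants $O(c_0)$. The contribution of $\lambda F$ to (A1) is $O(\lambda h^2)=O(c_0)$. Since $1/q\le1/h$, we have
\[
|y|^N\lambda F(y)\lesssim\lambda h^{N-d}q^{1-d}\le\lambda h^3,
\]
which gives (A3). On $\{|y|\ge\zeta\}$, the function $\lambda F$ and its derivatives are smaller than any power of $h$, which gives (A2). Finally, $\nu_\circ$ and $\nu_\circ+b_z$ contribute a factor of modulus at least $e^{-Cc_0}\ge1/R$ to $\varphi_1$. The decay conditions therefore only need to be checked for $\lambda F$.

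\subsubsection{Bounding the divergence}

By \eqref{eq:cloud}, $F*b_z=0$, and so $\Pi*b_z=e^{-\delta\lambda}b_z$. Let $D=\Pi*(\delta\nu_\circ+\delta^2\nu_\circ*\nu_\circ)$.

The coordinates of $\Pi$ are centered. The first has variance $O(h^2/q^2)$, and the others have variance $O(h^2)$. By Chebyshev's inequality, $\Pi$ gives mass at least $1/2$ to the set $\{|y|\le1/4,\ |y_j|\le C\varrho_j\text{ for all }j\}$. Integration over $\prod_j[-\varrho_j,\varrho_j]$ shows that $\Gamma*\Gamma\gtrsim\Gamma$ on $[-1,1]^d$. Therefore
\[
D(x)\gtrsim\delta f_\circ(x)+\delta^2\,\Gamma(x-x_0)1_{\{|x-x_0|\le1/2\}}.
\]
Put $x=z+hy$. If $|hy|\le1/4$, then $\Gamma(x-x_0)\gtrsim\theta h^{\kappa-d}(1+|y|)^{-2d}$. Otherwise, $\delta^2\theta h^{\kappa-d}\lesssim\delta|y|^d$. In both cases,
\[
D(z+hy)\gtrsim(\delta+\delta^2\theta h^{\kappa-d})(1+|y|)^{-2d-m-1}.
\]
Lemma \ref{lem:chi} now yields
\[
n\chi^2(\Pi*P^{b_z},\Pi*P^0)\lesssim\varepsilon^2h^{2s}e^{-2\delta\lambda}\Big(\frac1{Th^d}+\frac\theta{nh^{2d-\kappa}}\Big)^{-1}.
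\]
For a small constant $\varepsilon$, we thus obtain a lower bound of order $h^s$ whenever
\begin{equation}\label{eq:crit}
h^{2s}\lesssim e^{2\delta\lambda}\Big(\frac1{Th^d}+\frac\theta{nh^{2d-\kappa}}\Big)\log k_*.
\end{equation}

\subsubsection{Choice of the parameters}

In case (M), take $h=h_M(\alpha)$ and $\lambda=\alpha\log(1/(C_1h))$. By concavity of the logarithm,
\[
\lambda\big(1\wedge(C_1h|u|)^2\big)\le\alpha\log(1+|u|),
\]
so the hypotheses lie in $\mathcal M_\kappa(\alpha)$. We have $e^{2\delta\lambda}\asymp h^{-2\delta\alpha}$ and $\theta\log k_*\asymp\ell_\alpha$. If the second entry of \eqref{eq:hM} is the maximum, \eqref{eq:crit} follows. If the first entry is the maximum, we run the construction with $d$ in place of $\kappa$, which is allowed because $\mathcal C_d\subseteq\mathcal C_\kappa$. Then $\log k_*\asymp\log T$, and \eqref{eq:crit} holds again.

In case (S), the inclusion $\mathcal M_\kappa(0)\subseteq\mathcal S_\kappa(\alpha,r)$ gives the lower bound $h_0^s$. It uses \eqref{eq:crit} with $(h,\lambda)=(h_0,0)$. Let $A=\delta h_0^{-\alpha}$ and $c_1=c_0\wedge rC_1^{-\alpha}\wedge r$. For a small $c_2\in(0,1]$, set
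\[
h=c_2\big(\delta/\log(e+A)\big)^{1/\alpha},\qquad\lambda=c_1h^{-\alpha}.
\]
If $h\le h_0$, then $h_S\lesssim h_0$ and we are done. Otherwise $t=h/h_0$ lies in $[1,A^{1/\alpha}]$, and we use the same value of $\kappa$ in the construction as for $h_0$. By \eqref{eq:cloud}, $\lambda(1-\F F(u))\le r|u|^\alpha$, so the hypotheses lie in $\mathcal S_\kappa(\alpha,r)$.

Passing from $(h_0,0)$ to $(h,\lambda)$ multiplies the left side of \eqref{eq:crit} by $t^{2s}$. Since $\log(1/h_0)\le t\log(1/h)$, the right side is multiplied by at least
\[
c\,e^{2\delta\lambda}q\,t^{-2d-1}\ge c\,e^{\delta\lambda}t^{-2d-1}.
\]
For small $c_2$, we have $\delta\lambda=c_1c_2^{-\alpha}\log(e+A)\ge(2s+2d+1)\log t$. Hence \eqref{eq:crit} persists, and $h\asymp h_S$.\qed

\subsection{Proof of Corollary \ref{cor:compare}}

On $\mathcal D^s$ and $\mathcal E^s$, the integral $\int_{|x|\le1}|x|^2\nu(dx)$ is uniformly bounded, so (A1) holds. Condition (A2) follows from the product rule after decreasing $\zeta$. On $\mathcal D^s$, the bound on $|x|\nu$ gives (A3) with $\kappa=d$. Also, (A1) implies $|\operatorname{Re}\psi(u)|\lesssim1+|u|^2$. This proves both inclusions.

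For $d\ge2$, the function $|x|^{-1}$ is locally integrable. Then $\nu(\R^d)$ is bounded on $\mathcal D^s$, so $\mathcal D^s\subseteq\mathcal M_d(0)$. The hypotheses of Section \ref{sec:lower} with $\kappa=d$ and $\lambda=0$ lie in $\mathcal D^s$. This proves (i).

In the range stated in (ii), each entry of \eqref{eq:phases} exceeds $(1-\varepsilon)/(2s+2d)$. It remains to prove the lower bound for $\alpha=2$. In Section \ref{sec:lower}, replace the jumps $\lambda F$ by a Brownian motion in the first coordinate with variance $\lambda h^2\le c_1$ per unit of time. The hypotheses then lie in $\mathcal E^s$ for $\eta\le3$. The variances of $\Pi$ obey the same bounds as before, and hence so does $D$. Further,
\[
\Pi*b_z=\varepsilon h^se^{-\delta\lambda}\widetilde w\big((\cdot-z)/h\big),\qquad\F\widetilde w(u)=e^{-\delta\lambda(u_1^2/2-1)}\F w(u).
\]
Since $u_1^2/2-1\ge1$ on $\supp\F w$, the Schwartz seminorms of $\widetilde w$ are bounded uniformly in $\delta\lambda$. The rest of the argument is unchanged.\qed

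\subsection{Proof of Theorem \ref{thm:adapt}}\label{sec:adapt}

We use Maurer \& Pontil (2009, Theorems 3 and 10). For $n$ i.i.d.\ variables with values in an interval of length $b$, variance $V$ and unbiased sample variance $V_n$, the inequalities
\[
|\bar X-\E X_1|\le\sqrt{2tV/n}+bt/(3n),\qquad|V_n^{1/2}-V^{1/2}|\le b\sqrt{2t/(n-1)}
\]
hold with probability at least $1-4e^{-t}$.

Take $t=(d+1)\log T$ and $X_k=\A_h[e^{i\langle\cdot,Y_k\rangle}/\varphi_\delta](x)$, so that $b\lesssim e^{\Lambda_h}h^{-d}$. Write $v_h(x)=V/(T\delta)$, $\widetilde v_h(x)=V_n/(T\delta)$ and $a_h'=e^{2\Lambda_h}/(Th^d)$. Note that $v_h$ is the variance function of $\delta^{-1}\A_h\xi$. There are $O(T^d)$ points in $\mathcal X$ and $O(\log T)$ dyadic $h\in[T^{-1/d},1)$. By a union bound, Lemma \ref{lem:lin} and Markov's inequality, the following event has probability tending to one: \eqref{eq:ecf} holds, and for all these $x$ and $h$,
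\[
|\delta^{-1}\A_h\xi|\le\sqrt{2tv_h}+Cta_h',\qquad|\widetilde v_h^{1/2}-v_h^{1/2}|\le C\sqrt t\,a_h',\qquad\delta^{-1}\int_{I_h}|\xi|^2\le a_h'(\log T)^2.
\]
We work on this event.

For $h\in\mathcal H$, \eqref{eq:ecf} gives $|\varphi_\delta/\widehat\varphi-1|\le(\log T)^{-3/2}$ on $I_h$. Hence \eqref{eq:dec} applies, $\widehat\Theta_h=(1+o(1))e^{\Lambda_h}$ and $a_h'\lesssim(\log T)^{-5}$. By the Cauchy--Schwarz inequality,
\[
|\widehat v_h^{1/2}-\widetilde v_h^{1/2}|\lesssim(T\delta)^{-1/2}\max_k|\widehat X_k-X_k|\lesssim(T\delta)^{-1/2}e^{\Lambda_h}\int_{I_h}|\xi|\lesssim a_h'\log T.
\]
Since $a_h'(\log T)^2=o(\sqrt{a_h'})$, we conclude that for all $h\in\mathcal H$,
\begin{equation}\label{eq:thr}
\|\widehat\nu_h-\A_h\psi\|_{\mathcal X}\le\widehat t_h\lesssim\big(\|v_h\|_U\log T+a_h'\big)^{1/2}.
\end{equation}

Now let $h$ be the bandwidth of Theorem \ref{thm:upper}, computed with $\log T$ in place of $\ell_\alpha$ and $\ell_0$, and rounded up to a power of two. It satisfies \eqref{eq:band} with $\ell=\log T$. Hence $h\in\mathcal H$ by \eqref{eq:ecf}, and $\widehat t_h\lesssim h^s$ by \eqref{eq:thr} and Proposition \ref{prop:var}. By \eqref{eq:bias} and \eqref{eq:thr}, also $\widehat B(h)\lesssim h^s$. The definitions of $\widehat B$ and $\widehat h$ give
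\[
\|\widehat\nu_{\widehat h}-\widehat\nu_h\|_{\mathcal X}\le\widehat B(\widehat h)+\widehat t_{\widehat h}+\widehat B(h)+\widehat t_h\le2\big(\widehat B(h)+\widehat t_h\big)\lesssim h^s.
\]
Thus $\|\widehat\nu_{\widehat h}-\nu\|_{\mathcal X}\lesssim h^s$. By (A2), passing from $\mathcal X$ to $U$ adds an error of order $T^{-(s\wedge1)}\lesssim h^s$.\qed

\subsection{Proof of Theorem \ref{thm:indep}}

Let $h=(\log n/n)^{1/(2s+2\delta\alpha+2d-\kappa^*)}$ and $\zeta=1/4$. After enlarging $R$, we have $\mathcal G\subseteq\mathcal M_1(\alpha)$. Let $\Pi$ be the law of $L'_\delta$. Each of its coordinates has the density
\[
p(y)=c\int_0^\infty t^{(\delta\tau-3)/2}e^{-t-y^2/(4t)}\,dt.
\]
Substituting $t=y^2t'$ shows that $p(y)\lesssim|y|^{\delta\tau-1}$ everywhere, with the reverse inequality for $|y|\le2$.

For the upper bound, let $g_0=\F^{-1}[\F J_h/\F\Pi]$. The mixed derivatives of order $\beta\in\{0,1\}^d$ of $\F J(u)\prod_j(h^2+u_j^2)^{\delta\tau/2}$ are bounded in $L^1$, uniformly in $h$. Therefore
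\[
g_0(x)^2\lesssim h^{-2d-2\delta\alpha}\prod_j(1+|x_j|/h)^{-2}.
\]
The convolution of $(1+|\cdot|/h)^{-2}$ with $p$ is $O(h^{\delta\tau})$ on $\R$ and $O(h)$ on $[1/2,\infty)$. Hence $g_0^2*\Pi\lesssim h^{\kappa^*-2d-2\delta\alpha}$ on $U_{\zeta/2}$.

Apply inequality \eqref{eq:split} below with $P_0=\Pi$ and with $P_1$ the law of $L''_\delta$. The measure $P_1*P_1$ is the sum of an atom at $0$ and a measure with bounded density, and $\|g_0\|_{L^2}^2\lesssim h^{-d-2\delta\alpha}$. This gives
\[
v\lesssim n^{-1}h^{\kappa^*-2d-2\delta\alpha}=h^{2s}/\log n\qquad\text{on }U_{\zeta/2}.
\]
Also $a_h\lesssim h^{2s}/\log n$. With these two bounds, Section \ref{sec:adapt} shows that $\|\nu^*-\nu\|_U=\OP(h^s)$.

For the lower bound, let $L''$ have Lévy density $f_\circ$ or $f_\circ+b_z$, with $k_*\asymp1/h$ perturbations as in Section \ref{sec:lower}. Then
\[
\Pi*b_z=\varepsilon h^{s+\delta\alpha}\widetilde w\big((\cdot-z)/h\big),\qquad\F\widetilde w(u)=\F w(u)\prod_j(h^2+u_j^2)^{-\delta\tau/2},
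\]
and $\widetilde w$ has bounded Schwartz seminorms. Let $D$ be the density of $\Pi+\delta\Pi*f_\circ$. We use the first summand for $|hy|\le1/4$ and the second otherwise. This gives $D(z+hy)\gtrsim h^{\kappa^*-d}(1+|y|)^{-2d-m-1}$. By Lemma \ref{lem:chi},
\[
n\chi^2\lesssim\varepsilon^2nh^{2s+2\delta\alpha+2d-\kappa^*}\asymp\varepsilon^2\log k_*.
\]
For small $\varepsilon$, we conclude as in Section \ref{sec:lower}.\qed

\subsection{Remaining proofs}

\subsubsection{Proof of Lemma \ref{lem:lin}}

The modulus $|\widehat\varphi-\varphi_\delta|$ does not depend on the drift, so let $\gamma=0$. Put $m'=m\wedge1$. Splitting the jumps at size one shows that $\E|Y_1|^{m'}\lesssim1$. Cover $\{|u|\le T\}$ by a net of mesh $T^{-1/m'}$ with $T^{O(1)}$ points. Since $|e^{ia}-e^{ib}|\le2|a-b|^{m'}$, the discretization error is $\OP(1/T)$. At each point of the net, Hoeffding's inequality and $n\ge T/R$ bound the probability of a deviation above $\frac12T^{-1/2}\log T$ by $4\exp(-c(\log T)^2)$. This proves \eqref{eq:ecf}.

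Under the stated conditions, set $\widehat\psi=\psi+\delta^{-1}\log(1+\xi)$ on $I_h$. Then $\delta\widehat\psi$ is a continuous logarithm of the smooth function $\widehat\varphi$. Hence $\widehat\psi$ is smooth, and $\widehat\nu_h(x)=-|x|^{-2}\F^{-1}[\F K_h\Delta\widehat\psi](x)$. We have
\[
-\Delta_u\big(\F K_h(u)e^{-i\langle u,x\rangle}\big)=e^{-i\langle u,x\rangle}\F\big[|x-\cdot|^2K_h\big](u).
\]
Integration by parts therefore gives $\widehat\nu_h=\A_h\widehat\psi$. Now \eqref{eq:dec} follows from $|\log(1+\xi)-\xi|\le|\xi|^2$. Finally, $\E|\xi(u)|^2\le e^{2\Lambda}/n$ on $I_h$.\qed

\subsubsection{Proof of Proposition \ref{prop:var}}

Recall that $v(x)=\Var(g(x-Y_1))/(T\delta)$ and $\E g(x-Y_1)=J_h(x)$. By Plancherel's theorem and $|\operatorname{Re}\psi|\lesssim h^{-2}$ on $I_h$,
\[
\int\Var(g(x-Y_1))\,dx=(2\pi)^{-d}\int|\F J_h|^2\big(|\varphi_\delta|^{-2}-1\big)\lesssim\delta e^{2\Lambda}h^{-d-2}.
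\]
This is the bound on $\|v\|_{L^1}$.

\medskip\noindent\emph{Step 1: very small $\delta$.} Suppose that $\delta\le h^{d+4}$. For $u,u'\in I_h$, let
\[
\Psi(u,u')=\psi(u+u')-\psi(u)-\psi(u')=-\langle u,\Sigma u'\rangle+\int(e^{i\langle u,y\rangle}-1)(e^{i\langle u',y\rangle}-1)\,\nu(dy).
\]
Then $|\Psi|\lesssim h^{-2}$, and
\begin{align*}
\Var(g(x-Y_1))&=(2\pi)^{-2d}\iint\F J_h(u)\F J_h(u')e^{-i\langle u+u',x\rangle}\big(e^{\delta\Psi(u,u')}-1\big)\,du\,du'\\
&=\delta\langle\nabla J_h(x),\Sigma\nabla J_h(x)\rangle+\delta\int\big(J_h(x-y)-J_h(x)\big)^2\nu(dy)+O(\delta^2h^{-2d-4}).
\end{align*}
Let $x\in U_{\zeta/2}$. Outside $B(0,\zeta/2)$, both $J_h$ and $\nabla J_h$ are bounded uniformly in $h$. Hence the integrand is $O(|y|^2\wedge1)$ for $|x-y|\ge\zeta/2$. By (A2), the rest of the integral is $O(h^{-d})$. So the variance is $O(\delta h^{-d})$, and we can take $W=0$. From now on, $\delta\ge h^{d+4}$.

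\medskip\noindent\emph{Step 2: separating the large jumps.} The average of $1-\cos\langle u,y\rangle$ over $u\in I_t$ is of order $1\wedge|y|^2/t^2$. Averaging $-\operatorname{Re}\psi$ therefore gives, for $0<t\le1$,
\begin{equation}\label{eq:avg}
\frac{\tr\Sigma}{t^2}+\int\Big(1\wedge\frac{|y|^2}{t^2}\Big)\nu(dy)\lesssim\begin{cases}\log(e/t)&\text{in case (M)},\\ t^{-\alpha}&\text{in case (S)}.\end{cases}
\end{equation}
In case (M), this forces $\Sigma=0$, and summation over dyadic shells yields
\begin{equation}\label{eq:small}
\int_{|y|\le t}|y|^l\,\nu(dy)\lesssim t^l\log(e/t)\lesssim t^{l/2},\qquad l\ge1.
\end{equation}

Fix an integer $M\ge(3d+8)\vee2N$. In case (S), require also $M\ge N(2+2d/\alpha)$. Let $r_0=1\wedge\zeta/(16M+4)$, and assume $h\le r_0$. Let $\nu_0$ and $\nu_1$ be the restrictions of $\nu$ to $\{|y|\le r_0\}$ and $\{|y|>r_0\}$. As $\xi$ does not depend on the drift, we may assume that $\psi(u)=\psi_0(u)+\int(e^{i\langle u,y\rangle}-1)\nu_1(dy)$, where
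\[
\psi_0(u)=\begin{cases}\int(e^{i\langle u,y\rangle}-1)\,\nu_0(dy)&\text{in case (M)},\\ -\frac12\langle u,\Sigma u\rangle+\int(e^{i\langle u,y\rangle}-1-i\langle u,y\rangle)\,\nu_0(dy)&\text{in case (S)}.\end{cases}
\]
The law of $Y_1$ factors accordingly as $P_0*P_1$. The compound Poisson law $P_1$ has the convolution inverse
\[
P_1^{-1}=e^{\delta\|\nu_1\|}\sum_{k\ge0}\frac{(-\delta)^k}{k!}\nu_1^{*k},\qquad|P_1^{-1}|\le e^{2\delta\|\nu_1\|}P_1.
\]
Let $g_0=\F^{-1}[\F J_h/\F P_0]$. Then $g=g_0*P_1^{-1}$, so $g^2\lesssim g_0^2*P_1$ by Jensen's inequality. Hence
\begin{equation}\label{eq:split}
T\delta\,v\le g^2*P_0*P_1\lesssim V_0*P_1*P_1,\qquad V_0=g_0^2*P_0.
\end{equation}
This uses only that $P_1$ is compound Poisson with bounded intensity.

\medskip\noindent\emph{Step 3: localization.} Let $Q(\rho)=\sup_x\rho(B(x,h))$. The symbol $\Xi$ denotes a constant in case (M) and a quantity $C(1+\delta h^{-\alpha})^C$ in case (S). Its constants may change from line to line. In both cases, $\Xi e^{2\Lambda}\lesssim\Theta^2$.

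Call a positive measure $\rho$ \emph{spread} if $\|\rho\|\le\Xi$ and $Q(\rho)\le\Xi h^\kappa$. This property is preserved by finite sums and by convolution with positive measures of mass at most $\Xi$. Every measure of mass at most $\Xi h^d$ is spread. By (A1) and (A3), so are $\nu_1$ and $|y|^N\nu_0$.

For a Schwartz function $H$ with $\supp\F H\subseteq\{|u|\le3\}$, set $G_H^\pm=\F^{-1}[\F H_h\,e^{\pm\delta\psi_0}]$. Thus $g_0=G_J^-$ and $G_H^+=H_h*P_0$. The following lemma is proved in Section \ref{sec:loc}.

\begin{lem}\label{lem:loc}
There are finitely many Schwartz functions $H'$, which depend only on $H$ and $M$ and satisfy $\supp\F H'\subseteq\supp\F H$, and a spread measure $\rho$, such that
\[
|G_H^\pm(x)|\le\delta^2\sum_{H'}\rho*|G_{H'}^\pm|(x)\qquad\text{for }|x|\ge\zeta/4.
\]
\end{lem}

Call a function \emph{admissible} if it is a sum of boundedly many terms $\rho*P_0*|G|^2$, where $\rho$ is spread, $\supp\F G\subseteq I_h$ and $\|G\|_{L^2}^2\lesssim e^{2\Lambda}h^{-d}$. Since $|e^{\delta\psi_0}|\ge|\varphi_\delta|$, these conditions on $G$ hold for $g_0$. They also hold for the functions $G_{J'}^-$ which the lemma produces from $J$.

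Fix $H$ with $\F H=1$ on $\{|u|\le2\}$. The Fourier transform of $g_0^2$ is supported in $\{|u|\le2/h\}$, so $V_0=g_0^2*G_H^+$. If $|x|\ge\zeta/2$, one of the two arguments in this convolution has modulus at least $\zeta/4$. We apply Lemma \ref{lem:loc} to that factor and use $(\rho*|G|)^2\le\|\rho\|\,\rho*|G|^2$. This gives
\[
V_0\le\delta^2\sum_{H'}\rho*|H_h'|*P_0*g_0^2+\Xi\,\delta^4\sum_{J'}\rho*|H_h|*P_0*|G_{J'}^-|^2=\delta^2W_0\qquad\text{on }\{|x|\ge\zeta/2\},
\]
where $W_0$ is admissible.

The exponential series shows that $P_1*P_1\le\Dirac+2\delta\nu_1+\delta^2\rho'$ with a spread measure $\rho'$. Let $x\in U_{\zeta/2}$. Splitting the convolution at $|x-y|=\zeta/2$ and using (A2), we find
\[
\nu_1*V_0(x)\le R\|g_0\|_{L^2}^2+\delta^2\,\nu_1*W_0(x).
\]
By \eqref{eq:split}, we get $v\le Ca_h+W_1/n$ on $U_{\zeta/2}$, with the admissible function
\[
W_1=C(W_0+\nu_1*W_0+\rho'*V_0).
\]

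\medskip\noindent\emph{Step 4: bounds for admissible functions.} Clearly $\|W_1\|_{L^1}\lesssim\Theta^2h^{-d}$. If $\supp\F G\subseteq I_h$, then $G=H_h*G$, and so $|G|^2\lesssim|H_h|*|G|^2$. By the rapid decay of $H$,
\[
\|\rho*P_0*|G|^2\|_\infty\lesssim\||H_h|*\rho*P_0\|_\infty\|G\|_{L^2}^2\lesssim e^{2\Lambda}h^{-2d}Q(\rho*P_0)\lesssim\Theta^2h^{-2d}\big(h^\kappa\wedge Q(P_0)\big).
\]

It remains to show that $Q(P_0)\lesssim(1+\Lambda)^{-1/2}$ in case (M). This is a form of the concentration bound of Le Cam (1965), and we include the short argument. Choose $u_0\in I_h\setminus\{0\}$ with $\delta|\operatorname{Re}\psi(u_0)|=\Lambda$. Let $\mu$ be the image of $\delta\nu_0$ under $y\mapsto\langle u_0,y\rangle/(h|u_0|)$, and put $S=\int(1\wedge t^2)\,\mu(dt)$. Then $2S\ge\delta|\operatorname{Re}\psi_0(u_0)|\ge\Lambda-C$. We may assume $S>0$.

Esseen's (1968) inequality states that $\sup_a\PP(|X-a|\le1)\le C\int_{-1}^1|\E e^{izX}|\,dz$ for every real random variable $X$. We combine it with Jensen's inequality for the probability measure $S^{-1}(1\wedge t^2)\mu(dt)$:
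\[
Q(P_0)\lesssim\int_{-1}^1\exp\Big(-\int(1-\cos zt)\,\mu(dt)\Big)dz\le\sup_{t\ne0}\int_{-1}^1\exp\Big(-S\,\frac{1-\cos zt}{1\wedge t^2}\Big)dz\lesssim S^{-1/2}.
\]
The last step uses $1-\cos a\gtrsim a^2$ for $|a|\le\pi$, together with periodicity if $|t|>1$. Since also $Q(P_0)\le1$, the proposition follows with $W=W_1/n$.\qed

\subsubsection{Proof of Lemma \ref{lem:loc}}\label{sec:loc}

Fix a smooth even probability density $\omega$ supported in $B(0,1/4)$. Then $\F\omega>0$ on $\{|u|\le4\}$. For a coordinate $j$ and $l\ge1$, let $\mu_l$ be the complex measure with $\F\mu_l=\F\omega_h\,\partial_j^l\psi_0$. In case (M), and in case (S) for $l\ge3$, we have $\mu_l=\omega_h*((iy_j)^l\nu_0)$. In case (S),
\[
\mu_1=-i(\Sigma\nabla\omega_h)_j+i\int y_j\big(\omega_h(\cdot-y)-\omega_h\big)\,\nu_0(dy),\qquad\mu_2=-\omega_h*(\Sigma_{jj}\Dirac+y_j^2\nu_0).
\]
All $\mu_l$ are supported in $\{|y|\le2r_0\}$. They satisfy $\|\mu_l\|\lesssim\sigma$, where $\sigma=1$ in case (M) and $\sigma=h^{-\alpha/2}$ in case (S). This is immediate from (A1) and \eqref{eq:small}, except for $\mu_1$ in case (S). There, the Cauchy--Schwarz inequality, (A1) and \eqref{eq:avg} give
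\[
\|\mu_1\|\lesssim\frac{\tr\Sigma}h+\int|y|\Big(1\wedge\frac{|y|}h\Big)\nu_0(dy)\lesssim h^{-\alpha/2}.
\]

Differentiate $\F H(hu)e^{\pm\delta\psi_0(u)}$ exactly $2M$ times in $u_j$. This shows that $x_j^{2M}G_H^\pm$ is a linear combination, with bounded coefficients, of the terms
\[
h^{l_0}\delta^k\,\mu_{l_1}*\dots*\mu_{l_k}*G_{H'}^\pm,\qquad\F H'=(\F\omega)^{-k}\,\partial_j^{l_0}\F H.
\]
Here $k,l_0\ge0$, $l_1,\dots,l_k\ge1$ and $l_0+\dots+l_k=2M$. Let $\mu=h^{l_0}\delta^k|\mu_{l_1}|*\dots*|\mu_{l_k}|$.

If $l_0\ge M$, then $\|\mu\|\le\Xi h^M\le\Xi\delta^2h^d$, because $\delta\ge h^{d+4}$ and $M\ge3d+8$. So $\mu/\delta^2$ is spread.

If $l_0<M$, then $k\ge1$ and $l_1+\dots+l_k>M$. We claim that $\mu/\delta$ is spread.

Consider case (S). If some $l_p\ge N$ with $p\ge1$, then $|\mu_{l_p}|$ is spread, and the remaining factors of $\mu/\delta$ have mass $\lesssim(\delta\sigma)^{k-1}\le\Xi$. Otherwise $k>M/N\ge2+2d/\alpha$, and
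\[
\|\mu\|\lesssim(\delta\sigma)^k=\delta(\delta\sigma^2)^{k-1}\sigma^{2-k}\le\Xi\delta h^d.
\]

In case (M), the mass of $\mu/\delta$ is bounded. Decompose the convolution of the measures $|y|^{l_p}\nu_0$ according to the factor with the largest jump and the shell $\{2^{-i-1}<|y|\le2^{-i}\}$ which contains this jump. By (A3), this factor, restricted to the shell, has $Q\lesssim2^{i(N-l_p)}h^\kappa$. The other factors are restricted to $\{|y|\le2^{-i}\}$, so their masses are bounded by \eqref{eq:small}. Since $l_1+\dots+l_k>2N$,
\[
Q(\mu/\delta)\lesssim h^\kappa\sum_{i\ge0}2^{iN}2^{-i(l_1+\dots+l_k)/2}\lesssim h^\kappa.
\]
This proves the claim.

For $|x|\ge r_0$, some coordinate satisfies $|x_j|\ge r_0/\sqrt d$. We have therefore shown that
\begin{equation}\label{eq:once}
|G_H^\pm(x)|\le\sum_{H'}(\delta\rho_1+\delta^2\rho_2)*|G_{H'}^\pm|(x),\qquad|x|\ge r_0,
\end{equation}
where $\rho_1$ and $\rho_2$ are spread and $\rho_1$ is supported in $\{|y|\le4Mr_0\}$. Let $|x|\ge\zeta/4\ge(4M+1)r_0$. Then $\rho_1*|G_{H'}^\pm|(x)$ involves $G_{H'}^\pm$ only at points of modulus at least $r_0$. Applying \eqref{eq:once} to each $H'$ in this term supplies the second factor $\delta$.\qed

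\subsubsection{Proof of Lemma \ref{lem:chi}}

Write $P^0=\sum_{k\ge0}\pi_k$ with $\pi_k=e^{-\delta\|\nu_\circ\|}\delta^k\nu_\circ^{*k}/k!$, and let $\widetilde b=\Pi*b$. We have
\[
(\nu_\circ+b)^{*(k+1)}-\nu_\circ^{*(k+1)}=b*\sum_{i=0}^k(\nu_\circ+b)^{*i}*\nu_\circ^{*(k-i)}.
\]
The last sum is a positive measure bounded by $(k+1)2^k\nu_\circ^{*k}$. As $\int b=0$, both laws have the same intensity. Hence $\Pi*(P^b-P^0)$ has a density of modulus at most $\delta\sum_k2^k|\widetilde b|*\pi_k$.

On the other hand,
\[
D*\pi_k\le\Pi*\big(\pi_k+(k+1)\pi_{k+1}+(k+1)(k+2)\pi_{k+2}\big).
\]
So the absolutely continuous part of $\Pi*P^0$ has density at least $\frac13\sum_k(k+2)^{-2}D*\pi_k$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_k2^k|\widetilde b|*\pi_k\Big)^2\le\Big(\sum_k\frac{D*\pi_k}{(k+2)^2}\Big)\Big(\sum_k4^k(k+2)^2\,\frac{\widetilde b^2}D*\pi_k\Big).
\]
The $\chi^2$-divergence is therefore at most $3\delta^2\sum_k4^k(k+2)^2\|\pi_k\|\int\widetilde b^2/D$. The series is bounded because $\|\pi_k\|\le R^k/k!$.\qed

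\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belomestny, D. \& Reiß, M. (2006). Spectral calibration of exponential Lévy models. \emph{Finance Stoch.} 10, 449--474.
\item Coca, A. J. (2018). Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.
\item Duval, C. \& Mariucci, E. (2021). Spectral-free estimation of Lévy densities in high-frequency regime. \emph{Bernoulli} 27, 2649--2674.
\item Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Figueroa-López, J. E. (2011). Sieve-based confidence intervals and bands for Lévy densities. \emph{Bernoulli} 17, 643--670.
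\item Goldenshluger, A. \& Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.
\item Gugushvili, S., van der Meulen, F. \& Spreij, P. (2015). Nonparametric Bayesian inference for multidimensional compound Poisson processes. \emph{Mod. Stoch. Theory Appl.} 2, 1--15.
\item Kappus, J. (2014). Adaptive nonparametric estimation for Lévy processes observed at low frequency. \emph{Stochastic Process. Appl.} 124, 730--758.
\item Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.
\item Kato, K. \& Kurisu, D. (2020). Bootstrap confidence bands for spectral estimation of Lévy densities under high-frequency observations. \emph{Stochastic Process. Appl.} 130, 1159--1205.
\item Le Cam, L. (1965). On the distribution of sums of independent random variables. In \emph{Bernoulli, Bayes, Laplace Anniversary Volume}, 179--202. Springer.
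\item Maurer, A. \& Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of COLT 2009}. arXiv:0907.3740.
\item Neumann, M. H. \& Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\item Nickl, R. \& Reiß, M. (2012). A Donsker theorem for Lévy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Steffen, M. F. (2023). Estimating a multivariate Lévy density based on discrete observations. arXiv:2305.14315.
\item Trabs, M. (2015). Quantile estimation for Lévy measures. \emph{Stochastic Process. Appl.} 125, 3484--3521.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Ueltzhöfer, F. A. J. \& Klüppelberg, C. (2011). An oracle inequality for penalised projection estimation of Lévy densities from high-frequency observations. \emph{J. Nonparametr. Stat.} 23, 967--989.
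\end{list}
\end{small}

\end{document}
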